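# Attribute Privacy for Moment Secrets: Characterization and Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dataset attribute privacy requires an analysis to hide a global statistic of the data, such as the average of a sensitive column. We determine what can be learned when this guarantee must hold for every i.i.d. prior. Let the secret be the average of a bounded statistic of fixed dimension, recorded with $b$ bits of precision and protected within a public range. We show that private analysis then amounts to sampling from the *information projection* of the data distribution onto a fixed interior value of that range. No private mechanism reveals more than such samples do. Conversely, we give a mechanism that only deletes records and is $(0,Ce^{-cn/b})$-private for all i.i.d. priors. For nondegenerate distributions, its output is close in total variation to a linear number of independent draws from the projection, at any retention rate below the optimal one.

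We then consider secrets that are analytic functions of finitely many moments of attributes on a sufficiently fine grid. For distributions that charge the whole grid, a weakly continuous functional can be estimated consistently and privately if and only if it is invariant under exponential tilting by all the moments on which the secret depends. In particular, hiding the variance of a column rules out estimating its mean.

## 1 Introduction

A hospital may be willing to support research on its records while keeping its mortality rate confidential. A firm may feel the same way about its average salary, or about the dispersion of its salaries. These secrets belong to the dataset as a whole, and differential privacy is not designed to protect them. Kifer and Machanavajjhala [KM14] posed the problem of finding Pufferfish mechanisms for general aggregate secrets. Zhang, Ohrimenko and Cummings [ZOC22] formalized it as *attribute privacy*, and showed how to answer a query whose law given the secret is Gaussian or nearly so.

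A data owner rarely has such a model, and she usually wants to support more than one query. This paper asks which analyses are compatible with hiding an aggregate when the distribution of the records is unknown, and how much data they need.

The answer is expressed through exponential tilting. Suppose that the secret is the average of $h(x)$ over the records. Conditioned on this average, a sample from $P$ has the same law as a sample from any tilt $e^{\theta\cdot h}P$, normalized. A private output can therefore depend only on the family of tilts. We represent this family by its member $P_*$ with a prescribed mean $a_*$. We show that for nondegenerate distributions this is the only obstruction, because the owner can publish what is essentially an i.i.d. sample from $P_*$.

### 1.1 Our Contributions

**A mechanism for all priors.** Let $h$ be bounded, of fixed dimension, and lattice-valued with $b$ bits of precision. The other attributes are arbitrary. Our mechanism hides the exact average of $h$, within a public range $K$, with $\epsilon=0$ and $\delta\le Ce^{-cn/b}$ against every i.i.d. prior (Theorem 1). Suppose that $P_*$ satisfies a Cramér-type condition, and that the requested rate $r$ is below an explicit number $\rho(P)$ by a fixed margin. Then the output is within total variation $C(b/n)^{1/9}$ of $\lfloor rn\rfloor$ independent draws from $P_*$ (Theorem 2). The constants do not depend on the record space or on the precision. Any number of analyses can be run on this one release.

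**Matching lower bounds.** If $a_*$ is interior to $K$ and $P_*$ exists, every private mechanism can be simulated from $n$ draws from $P_*$ (Theorem 3). For fully supported $P$ and convex $K$, no private subsample that represents $P_*$ retains asymptotically more than a fraction $\rho(P)$ of the records, even if $P$ is known (Theorem 4). The requirement that $n$ be at least of order $b$ is also necessary (Proposition 1).

**Nonlinear secrets.** Let the secret be an analytic function of finitely many moments of attributes on a fine enough grid, with no redundant moment. For fully supported distributions, we characterize the weakly continuous functionals that can be estimated privately (Theorem 5). Hiding only whether the secret exceeds each threshold, with any fixed $\epsilon<\infty$ and $\delta<1$, permits exactly the same functionals as hiding the exact values of all the moments involved.

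The mechanism has three limitations. It publishes records verbatim, so it gives no individual privacy. The guarantee covers one release and its post-processing, and does not cover repeated runs. Finally, we do not show that its last step, a test needed only against degenerate priors, runs in time polynomial in $b$.

### 1.2 Related work

The Wasserstein Mechanism [SWC17], the Gaussian mechanism of [ZOC22], and their extensions [CO23, PBTB24] calibrate noise to the conditional laws of a query. They require a specified class of priors and add worst-case noise over that class. Summary statistic privacy [LWSF23] and the recent work [WLF26] use quantization to limit an adversary's chance of guessing the secret. Bai et al. [BHGKM26] study when Pufferfish guarantees compose. To our knowledge, no earlier work characterizes what can be learned under attribute privacy for moment secrets.

The closest mechanism is the re-sampling defense of Suri et al. [SLCE23], which rebalances a binary attribute to a fixed proportion and is evaluated empirically. For a binary attribute the secret determines the whole histogram, so one can simply fix the group sizes. For a numerical attribute, the rest of the histogram is unknown information that we want to preserve.

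That conditioning on an average produces an information projection is the Gibbs conditioning principle [Csi84, DF88]. We use Csiszár's entropy inequality and the density estimate of Diaconis and Freedman. The observation behind Theorem 3 goes back to Basu [Bas58]. Lemma 4 is an intertwining in the sense of Rogers and Pitman [RP81], and Lemma 7 follows the drift-and-coupling proof of Harris's theorem [HM11]. Our final test is in the spirit of propose-test-release [DL09]. The end of the proof of Theorem 5 is an orbit argument of the kind used in geometric control [Sus73].

## 2 Preliminaries

**Pufferfish privacy.** A Pufferfish framework [KM14] specifies a class of priors on datasets and a set of pairs of events, called secrets. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-private if
$$\Pr[\mathcal M(X)\in E\mid A]\le e^\epsilon\Pr[\mathcal M(X)\in E\mid A']+\delta$$
for every prior, every set $E$ of outputs, and every listed pair $(A,A')$ of events of positive probability, taken in either order. The inequality is preserved when the conditional laws on either side are mixed.

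**Distances.** We write $\mathrm{TV}$ for total variation, $\mathrm{KL}$ for relative entropy, and $|\cdot|$ for the Euclidean norm. We use the following theorem of Zhai [Zha18, Theorem 1.1]. If $Y_1,\dots,Y_t$ are i.i.d. centered vectors in $\mathbb R^d$ with covariance $\Sigma$ and $|Y_i|\le1$, then in 2-Wasserstein distance
$$W_2\Big(t^{-1/2}\sum_i Y_i,\ \mathcal N(0,\Sigma)\Big)\le \frac{5\sqrt d\,(1+\log t)}{\sqrt t}.\tag{1}$$

## 3 Attribute Privacy and Projection Definitions

**Data model.** A dataset $X=(X^1,\dots,X^n)$ is a list of records from a standard Borel space $\mathcal X$. The sensitive statistic is a measurable map $h:\mathcal X\to H\cap\Gamma$. Here $H\subset\mathbb R^d$ is compact and convex with diameter at most 1, and $\Gamma=\prod_{i=1}^d B_i^{-1}\mathbb Z$ with all $B_i\ge1$. Put $B=\prod_i B_i$ and $b=1+\log B$.

Let $S=\sum_jh(X^j)$. We write $P^t$ for the law of $t$ independent records from $P$, and $P^{t,s}$ for this law conditioned on $S=s$. Fix a compact public range $K\subseteq H$ and a point $a_*\in K$.

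**Definition 1 (Dataset attribute privacy for all priors).** A mechanism is *$(\epsilon,\delta)$-attribute private* if it is $(\epsilon,\delta)$-Pufferfish private for all priors $P^n$ and all pairs $(\{S=s\},\{S=s'\})$ with $s,s'\in nK$.

This instantiates the definition of [ZOC22], with the sensitive columns treated as one vector-valued attribute. By mixing, it protects every function of $S$ on the event $S/n\in K$.

**Tilts.** Let $\mu(P)$ and $\Sigma(P)$ be the mean and covariance of $h$ under $P$, and let $\Lambda_P(\theta)=\log\mathbb E_Pe^{\theta\cdot h}$. The *tilt* $P[\theta]$ has density $e^{\theta\cdot h-\Lambda_P(\theta)}$ with respect to $P$. Since the density of $P[\theta]^t$ is a function of $S$,
$$P[\theta]^{t,s}=P^{t,s}.\tag{2}$$
If $a$ is interior to the convex hull of the support of $h$ under $P$, there is a unique tilt $P_a$ with mean $a$. It is the information projection of $P$ onto the laws with that mean. For other $a$ we leave $P_a$ undefined. We write $P_*=P_{a_*}$.

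**Definition 2 (Retention rate).** Writing $P_a=P_*[\theta_a]$, let
$$\rho(P)=\inf_{a\in K}\ \min_{v\in H}\ \exp\big(\theta_a\cdot v-\Lambda_{P_*}(\theta_a)\big).$$
We set $\rho(P)=0$ if $P_a$ is undefined for some $a\in K$.

**Definition 3 (Spread).** With $\mathbb T=\prod_i[-\pi B_i,\pi B_i]$, let
$$\mathrm{sp}(Q)=\inf_{0\ne\xi\in\mathbb T}\frac{1-|\mathbb E_Qe^{i\xi\cdot h}|^2}{\min(1,|\xi|^2)}.$$
Let $\mathcal G(\kappa,r)$ be the set of $P$ with $\rho(P)\ge r$ and $\mathrm{sp}(P_*)\ge\kappa$.

The spread is positive unless $h$ is confined to a coset of a proper subgroup of $\Gamma$. It stays bounded below as the precision grows if the law of $h$ dominates a fixed multiple of the uniform law on the lattice points of a fixed cube. Membership in $\mathcal G(\kappa,r)$ is unchanged by tilting.

**Basic estimates.** Fix $\kappa\in(0,1]$ and $r,\gamma>0$ with $r+\gamma\le1$. The letters $c,C$ denote positive constants that depend only on $d,\kappa,r,\gamma$ and on any constants fixed in the statement at hand. Let $W(Q,Q')$ be the 1-Wasserstein distance between the laws of $h$, so that $W\le\mathrm{TV}$. The next three lemmas are proved in Appendix A.

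**Lemma 1.**

(a) *The spread is concave, and $\Sigma(Q)\succeq\mathrm{sp}(Q)I$. Moreover, $|\mathrm{sp}(Q)-\mathrm{sp}(Q')|\le4\,\mathrm{TV}(Q,Q')$ and $\mathrm{sp}(Q[\theta])\ge e^{-|\theta|}\mathrm{sp}(Q)$.*

(b) *Fix $\zeta>0$. The empirical law $L$ of $t$ independent draws from $Q$ satisfies $W(L,Q)\le\zeta$ and $\mathrm{sp}(L)\ge\mathrm{sp}(Q)-\zeta$, except with probability $CBe^{-ct}$. The set of all laws is covered by $C$ sets of $W$-diameter at most $\zeta$.*

**Lemma 2.** *Fix $\kappa',\bar\theta>0$.*

(a) *Let $\mathrm{sp}(Q)\ge\kappa'$ and $|\theta|\le\bar\theta$. If $\zeta:=W(Q,Q')+|a-\mu(Q[\theta])|\le c$, then $Q'_a=Q'[\theta']$ exists and $|\theta'-\theta|\le C\zeta$.*

(b) *If $P\in\mathcal G(\kappa',r)$, then $|\theta_a|\le C$ for all $a\in K$. If also $Q=P_*[\theta]$ with $|\theta|\le1$, and $W(Q,Q')\le c$, then $\rho(Q')\ge\rho(P)-CW(Q,Q')$.*

**Lemma 3.** *Fix $\kappa'>0$. Let $\mathrm{sp}(Q)\ge\kappa'$ and $t\ge Cb$, and let $p_t$ be the law of $S$ under $Q^t$.*

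(a) *If $s=t\mu(Q)\in\Gamma$, then $p_t(s)\ge cB^{-1}t^{-d/2}$. For $j\le t/2$, any $j$ fixed coordinates of $Q^{t,s}$ have density at most $1+C(j/t+t^{-1/2})$ with respect to $Q^j$.*

(b) *For $v\in\Gamma$, we have $\mathrm{TV}(p_t,p_t(\cdot+v))\le C\big((1+|v|)/\sqrt t\big)^{1/2}$.*

## 4 The Projection Mechanism for Dataset Attribute Privacy

A natural first attempt is to estimate the tilt that leads to $P_*$ and apply rejection sampling. The difficulty is that the estimate has an error of order $n^{-1/2}$, whose law depends on the secret. An output of linear size can detect an error of that order.

We remove this dependence by deleting further records, with probabilities that are *affine* in $h$. The normalizing constant of affine weights depends only on $S$. As a result, the surviving records always have exactly the law $P^{t,s}$ given their sum, and the sum is a Markov chain. Privacy reduces to making this chain forget its starting point.

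### 4.1 Attribute-Private Projection Mechanism

The mechanism maintains a list of $t$ records with sum $s$ and *offset* $w=s-ta_*$. It uses two operations.

- **Drop** deletes the last record.
- **Steer$(T)$** sets $u=(w-T)/|w-T|$, or $u=0$ if $w=T$. It deletes one record, choosing $x$ with probability $\frac1t\big(1+u\cdot(h(x)-s/t)\big)$.

These probabilities sum to one, and they are nonnegative because $H$ has diameter at most 1. Each operation moves $w$ by at most 1.

By Lemma 2(a), we can fix $0<\eta\le\kappa/64$ such that
$$\mathrm{sp}(Q)\ge\kappa/8\ \text{ and }\ |a-\mu(Q)|\le\eta\quad\Longrightarrow\quad Q_a=Q[\theta]\ \text{ with }|\theta|\le\log2.\tag{3}$$
The integer constants $A_1,A_2,A_3$ below are chosen in the proof, with $A_3$ chosen last.

---

**Algorithm 1.** Attribute-Private Projection Mechanism, $\mathrm{APPM}(X,h,K,a_*,\kappa,r,\gamma)$.

If $n<A_3b$, return $\bot$. Otherwise set
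$$m=\lfloor rn\rfloor,\qquad \ell=\lceil A_1b\rceil,\qquad k=\lceil n^{3/4}b^{1/4}\rceil,$$
$$J=\Big\lfloor\frac{\gamma n}{8(1+A_2)\ell}\Big\rfloor,\qquad N=m+3k+J(1+A_2)\ell.$$

1. **Thin.** Drop $\lceil\gamma n/8\rceil$ records. Let $L$ be their empirical law, and write $L_*=L[\lambda]$. Keep each remaining record $x$ independently with probability $\exp(\lambda\cdot h(x)-\max_{v\in H}\lambda\cdot v)$. Then Drop until $N$ records remain. Return $\bot$ if $L_*$ is undefined or fewer than $N$ records were kept.
2. **Mix.** Perform $J$ rounds, each consisting of $\ell$ Drops followed by $A_2\ell$ calls to Steer$(0)$.
3. **Restore fluctuations.** Drop $k$ records, and let $Z$ be the sum of $h(x)-a_*$ over them. Set $T=\sqrt{(m+k)/k}\,Z$. Call Steer$(T)$ $k$ times, then Drop $k$ records.
4. **Test.** Let $L'$ be the empirical law of the $m$ remaining records. Return these records if $|\mu(L')-a_*|\le\eta$, $\mathrm{sp}(L')\ge\kappa/2$ and $\rho(L')\ge r+3\gamma/4$. Otherwise return $\bot$.

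---

For fixed $d$, Steps 1–3 use $O(n^2)$ real arithmetic operations and two $d$-dimensional convex optimizations. Step 4 involves a search over $\mathbb T$, whose volume is proportional to $B$.

**Theorem 1 (Privacy).** *Algorithm 1 is $(0,Ce^{-cn/b})$-attribute private.*

Call $P$ *regular* if $P\in\mathcal G(\kappa/8,r+\gamma/2)$. For regular priors, we show that Step 2 forgets the secret. For all other priors, we show that the output is almost always $\bot$, whatever the secret.

We assume $n\ge A_3b$ throughout this section, since otherwise Theorems 1 and 2 are trivial. The algorithm reads only the values of $h$. Given these values, the records are independent with laws $P(\cdot\mid h=v)$, under every secret and every tilt. We may therefore take $\mathcal X$ to be the finite set $H\cap\Gamma$ and $h$ to be the identity.

**Lemma 4.** *Let $P$ be arbitrary and $X\sim P^{n,s_0}$. After any operation, condition on the positions and values of the records deleted by each operation so far. Then the surviving list has law $P^{t,s}$, where $t$ and $s$ are its size and sum.*

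*Proof.* We use induction on the operations. Fix the positions and values deleted by the next one, which determines the new $t$ and $s$. The joint probability of this deletion and a surviving list $y$ is proportional to
$$\mathbb 1[S(y)=s]\ \prod_jP(y^j)\ \Pr[\text{these positions are deleted}\mid\text{the list}].$$
It suffices to show that the last factor does not depend on $y$. This is clear for Drop. For Steer, the factor depends only on the deleted value, the previous sum and $T$. For the thinning, the survivors contribute $\exp(\lambda\cdot s-t\max_{v\in H}\lambda\cdot v)$. Both $\lambda$ and $T$ are functions of earlier deletions. ∎

In particular, in Step 2 the state $(t,s)$ is a Markov chain whose transitions do not depend on $s_0$.

### 4.2 Privacy guarantees for regular priors

In this subsection $P$ is regular and $X\sim P^{n,s_0}$ with $s_0\in nK$.

**Lemma 5.** *Fix $\eta_0>0$, and let $A_3$ be large enough. Except with probability $Ce^{-cn}$, Step 1 succeeds and leaves $|w|\le\eta_0n$.*

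*Proof.* Let $Q=P_{s_0/n}$. By Lemmas 2(b) and 1(a), $P_*=Q[\lambda_0]$ with $|\lambda_0|\le C$, and $\mathrm{sp}(Q)\ge c$.

First run Step 1 on $Q^n$, and let $\zeta$ be a small constant. By Lemmas 1(b) and 2(a), $\lambda$ exists and $|\lambda-\lambda_0|\le C\zeta$, except with probability $CBe^{-cn}$. Given $\lambda$, each remaining record is kept with probability $\exp(\Lambda_Q(\lambda)-\max_{v\in H}\lambda\cdot v)$. At $\lambda_0$ this is at least $\rho(P)$, so at $\lambda$ it is at least $r+\gamma/2-C\zeta$.

The expected number kept is thus at least $(r+3\gamma/8-C\zeta)n-1$, whereas $N\le(r+\gamma/4)n$. The kept records are i.i.d. from $Q[\lambda]$, whose mean is within $C\zeta$ of $a_*$. For small $\zeta$, Hoeffding's inequality gives the conclusion under $Q^n$, except with probability $CBe^{-cn}$.

By (2), $P^{n,s_0}=Q^{n,s_0}$. By Lemma 3(a), conditioning on $S=s_0$ multiplies the failure probability by at most $CBn^{d/2}$. The factor $B^2n^{d/2}$ is absorbed because $n\ge A_3b$. ∎

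Call a state *central* if $t\ge m$ and $|w|\le\eta m$. By (3), at a central state $P_{s/t}$ is a tilt of $P_*$ by at most $\log 2$, so its spread is at least $\kappa/16$. On that ball of tilts, $(\kappa/16)I\preceq\nabla^2\Lambda_{P_*}\preceq I$. Hence $\mathrm{KL}(P_a\|P_{a'})\le C|a-a'|^2$ for $a,a'$ within $\eta$ of $a_*$, and Pinsker's inequality gives
$$\mathrm{TV}(P_a^j,P_{a'}^j)\le C\sqrt j\,|a-a'|.\tag{4}$$

**Lemma 6.** *Let $\alpha=\kappa/128$ and $V(z)=e^{\alpha|z|}$. There are constants $c_0>0$ and $C_0\ge1$ for which the following hold.*

(a) *If $w_0,\dots,w_j$ are the offsets during $j$ calls to Steer$(T)$, then*
$$\mathbb E\big[V(w_j-T);\ \text{states }0,\dots,j-1\text{ are central}\big]\le e^{-c_0j}V(w_0-T)+C_0.$$

(b) *Start from two central states of the same size $t$, with offsets $w$ and $w'$, and let $Cb\le j\le t/2$. After $j$ Drops, the laws of the two lists are within total variation*
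$$C\frac jt+C\Big(\frac{1+|w-w'|}{\sqrt j}\Big)^{1/2}.$$

*Proof.* (a) At a central state, let $v$ be the value deleted by Steer, and let $Y$ be the first record of the list. The list is exchangeable and $\mathbb EY=s/t$. Using Lemma 3(a) for a single coordinate,
$$\mathbb E[u\cdot(v-a_*)]=\frac{u\cdot w}{t}+\mathbb E\big[(u\cdot(Y-s/t))^2\big]\ge-\eta+\frac\kappa{16}-\frac C{\sqrt t}\ge\frac\kappa{32}=4\alpha.$$
Put $z=w-T$ and $z'=z-(v-a_*)$, and let $\Delta=|z'|-|z|\in[-1,1]$. Suppose that $|z|\ge1/(4\alpha)$. Concavity of the square root gives
$$\Delta\le-u\cdot(v-a_*)+\frac1{2|z|},$$
so $\mathbb E\Delta\le-2\alpha$. Hence $\mathbb Ee^{\alpha\Delta}\le1+\alpha\mathbb E\Delta+\alpha^2\le1-\alpha^2$. If instead $|z|<1/(4\alpha)$, then $V(z')\le2$. In both cases $\mathbb EV(z')\le(1-\alpha^2)V(z)+2$, and we iterate.

(b) Let $s,s'$ be the two sums. By Lemma 3(a) and (4), both dropped blocks have laws within $C(j/t+t^{-1/2}+\sqrt j\,|s-s'|/t)$ of $P_{s/t}^j$. If they had exactly this law, the two new sums would have laws that are translates by $s-s'=w-w'$. Lemma 3(b) bounds the distance between these translates. Since $j\le t$, the errors add up to at most the stated bound whenever that bound is below 1. By Lemma 4, the bound passes from the sums to the lists. ∎

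**Lemma 7.** *For any two secrets $s_0,s_0'\in nK$, the laws of the result of Steps 1–2 are within total variation $Ce^{-cn/b}$. For each secret, Step 2 ends with $|w|\le C\log n$, except with probability $C/n$.*

*Proof.* Choose $A_2$ with $c_0A_2\ge1+\alpha$, and require $A_1\ge2$. Call a run *alive* while all its states since the end of Step 1 are central. The Drops in a round multiply $V(w)$ by at most $e^{\alpha\ell}$. By Lemma 6(a), a round that starts at $w$ therefore satisfies
$$\mathbb E[V(w_{\rm end});\ \text{alive}]\le e^{-\ell}V(w)+C_0.\tag{5}$$

Since $\ell\lfloor J/2\rfloor\ge\gamma n/(48(1+A_2))$, we can fix $\eta_0\le\eta r/4$ with $\alpha\eta_0n\le\ell\lfloor J/2\rfloor$. Condition on the conclusion of Lemma 5. By (5), after any number $i\ge\lfloor J/2\rfloor$ of rounds,
$$\mathbb E[V(w);\ \text{alive}]\le e^{\alpha\eta_0n-i\ell}+2C_0\le1+2C_0.\tag{6}$$

The same calculation, stopped at any time within a round, gives
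$$\mathbb E[V(w);\ \text{all earlier states are central}]\le Ce^{\alpha(\eta_0n+\ell)}.$$
A noncentral state has $V(w)>e^{\alpha\eta m}$, and $\ell\le\eta rn/4$ when $A_3$ is large. By Markov's inequality and a union bound over times, a run stays alive except with probability $Ce^{-cn}$. With (6), this proves the second claim.

For the first claim, run the two chains independently for $\lfloor J/2\rfloor$ rounds. In each later round, couple their states at the end of the Drops maximally. If they meet, move them together from then on. Otherwise let them steer independently.

Write $V,V'$ for the two values of $V(w)$ at the start of a round. If $V+V'\le24C_0$, then $|w-w'|\le C$. By Lemma 6(b), the chains then meet in this round with probability at least $3/4$, provided that $A_1$ and then $A_3$ are large enough.

Consider the potential
$$\Phi=(V+V'+8C_0)\,\mathbb 1[\text{both runs are alive and have not met}].$$
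By (5), when $\Phi>0$ its conditional expectation after the next round is at most
$$\tfrac14(V+V')+2C_0+8C_0\Pr[\text{no meeting in this round}].$$
This is at most $\Phi/2$. Indeed, if $V+V'\le24C_0$ we bound the probability by $1/4$, and otherwise we bound it by 1. By (6), $\mathbb E\Phi\le C$ when the coupling begins. So the chains fail to meet with probability at most $C2^{-J/2}+Ce^{-cn}\le Ce^{-cn/b}$. By Lemma 4, equal states give lists with equal laws. ∎

### 4.3 Privacy guarantees without regularity

A degenerate prior could conceivably produce a regular-looking dataset once it is conditioned on an unlikely sum. The next lemma excludes this, uniformly over priors and sums.

**Lemma 8.** *If $P$ is not regular and $P^m(S=s)>0$, then a list drawn from $P^{m,s}$ passes Step 4 with probability at most $Ce^{-cn}$.*

*Proof.* Let $\zeta$ be a small constant. By Lemma 1(b), the empirical laws that pass are covered by $C$ balls of $W$-radius $\zeta$, each centered at a law that passes. Fix one center $L_0$. Let $E$ be the event that $S=s$, the list passes, and its empirical law lies in this ball. It suffices to bound $P^{m,s}(E)$, which we may assume is positive.

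Let $\nu$ be the law of one record under $P^m(\cdot\mid E)$. By symmetry, $\nu$ is an average of empirical laws of lists in $E$. Hence
$$\mu(\nu)=s/m,\qquad |s/m-a_*|\le\eta,\qquad \mathrm{sp}(\nu)\ge\kappa/2,\qquad W(\nu,L_0)\le\zeta.$$
Since $\nu\ll P$ and $\Sigma(\nu)$ is nonsingular, the tilt $Q=P_{s/m}$ exists.

We claim that $\mathrm{TV}(\nu,Q)>\zeta$. Otherwise $\mathrm{sp}(Q)\ge\kappa/2-4\zeta\ge\kappa/4$, so $\mathrm{sp}(P_*)\ge\kappa/8$ by (3). Also by (3), $L_0$ lies in $\mathcal G(\kappa/4,r)$ and is a tilt of $(L_0)_*$ by at most $\log2$. Since $W(L_0,Q)\le2\zeta$, Lemma 2(b) gives
$$\rho(P)=\rho(Q)\ge r+3\gamma/4-C\zeta\ge r+\gamma/2.$$
Then $P$ is regular, which is a contradiction.

By Pinsker's inequality, $D:=\mathrm{KL}(\nu\|Q)\ge2\zeta^2$. Superadditivity of relative entropy with respect to a product measure gives
$$-\log Q^m(E)=\mathrm{KL}\big(Q^m(\cdot\mid E)\,\big\|\,Q^m\big)\ge mD.\tag{7}$$

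We now show that the sum $s$ can be reached at a much lower cost. Let $\omega=(\nu+Q)/2$. It has mean $s/m$ and spread at least $\kappa/4$, and $\mathrm{KL}(\omega\|Q)\le D/2$. Let $\omega_1$ be the law of one record under $\omega^{m,s}$. Because $\omega^{m,s}$ is supported on $\{S=s\}$,
$$-\log Q^m(S=s)\le\mathrm{KL}(\omega^{m,s}\|Q^m)=-\log\omega^m(S=s)+m\,\mathbb E_{\omega_1}\log\frac\omega Q.$$
Lemma 3(a) applies to $\omega$. It bounds the first term by $C(b+\log m)$ and gives $\omega_1\le(1+Cm^{-1/2})\,\omega$. Since $\log(2\omega/Q)\ge0$,
$$\mathbb E_{\omega_1}\log\frac\omega Q\le(1+Cm^{-1/2})\Big(\frac D2+\log2\Big)-\log2\le\frac{2D}3+\frac C{\sqrt m}.$$
Combining these bounds with (7) and (2),
$$\log P^{m,s}(E)\le-\frac{mD}3+C(b+\sqrt m)\le-cn,$$
when $A_3$ is large. ∎

*Proof of Theorem 1.* For regular $P$, apply Lemma 7 and note that Steps 3–4 only post-process the list left by Step 2. For any other $P$, Lemmas 4 and 8 show that under every secret the output is $\bot$, except with probability $Ce^{-cn}$. ∎

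### 4.4 Accuracy

After Step 2, the sum is more concentrated than the sum of an independent sample. Step 3 gives it the right fluctuations.

**Theorem 2 (Accuracy).** *Let $P\in\mathcal G(\kappa,r+\gamma)$, and let $s_0\in nK$ have positive probability. On input $X\sim P^{n,s_0}$, the output of Algorithm 1 is within total variation $C(b/n)^{1/9}$ of $P_*^{\lfloor rn\rfloor}$.*

*Proof.* We discard events of total probability at most $C(b/n)^{1/4}$. By Lemma 7, Step 3 begins with $|w|\le C\log n$. By Lemma 3(a) and (4), the first $k$ records it drops have a law within $C(b/n)^{1/4}$ of $P_*^k$. We may thus couple $T$ to equal the vector $T^\circ$ computed from a true sample from $P_*^k$. By Hoeffding's inequality, we may assume $|T^\circ|\le\sqrt n\log n$.

Steering then starts with $|w-T|\le C\sqrt n\log n$, while every noncentral state has $|w-T|\ge\eta m/2$. By Lemma 6(a) and a union bound, all states during steering are central, except with probability $Ce^{-cn}$. Since $k\ge n^{3/4}$, the same lemma shows that steering ends with $|w-T|\le C\log n$, except with probability $C/n$. At this point $m+k$ records remain.

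Compare this list with an ideal list drawn from $P_*^{m+k}$, with offset $w^\circ$. The ideal state is central except with probability $Ce^{-cn}$. Given its sum $s$, the ideal list has law $P^{m+k,s}$, and $k$ Drops turn it into an exact sample from $P_*^m$.

Apply (1) to both $T^\circ/\sqrt{m+k}$ and $w^\circ/\sqrt{m+k}$. This gives a coupling with $\mathbb E|T^\circ-w^\circ|\le C\sqrt{n/k}\,\log n$. By Lemma 6(b) and Jensen's inequality, the law of the list after Step 3 is within
$$C\Big(\frac bn\Big)^{1/4}+C\Big(\frac{\sqrt n\log n}{k}\Big)^{1/2}\le C\Big(\frac bn\Big)^{1/9}$$
of $P_*^m$. Finally, by Lemmas 1(b) and 2(b), a sample from $P_*^m$ passes Step 4 except with probability $CBe^{-cn}$. ∎

**Example 1.** Suppose that a school wants to hide its average test score, scaled to $[0,1]$, within the range $K=[0.4,0.6]$. Take $a_*=1/2$, and suppose that scores under $P_*$ are uniform on a fine grid. In the limit of fine grids, the extreme tilts are $\pm\theta$ with $\theta\approx1.23$, so $\rho(P)=\theta/(e^\theta-1)\approx0.508$. For large $n$, half of the records can be released with all their attributes, however those attributes depend on the score.

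## 5 Lower Bounds for Dataset Attribute Privacy

We first show that nothing beyond $P_*$ can be learned.

**Theorem 3.** *Suppose that $K$ contains the ball of radius $\zeta$ about $a_*$, and let $\mathcal M$ be $(\epsilon,\delta)$-attribute private. Whenever $P_*$ exists and $s\in nK$ has positive probability, every set $E$ of outputs satisfies*
$$\Pr[\mathcal M(P_*^n)\in E]\le e^\epsilon\Pr[\mathcal M(P^{n,s})\in E]+\delta+2d\,e^{-2\zeta^2n/d}.$$

*Proof.* By (2), $P_*^n$ is a mixture of the laws $P^{n,s'}$. By Hoeffding's inequality, the sums $s'\notin nK$ have total weight at most $2de^{-2\zeta^2n/d}$. Apply privacy to all the others. ∎

Theorems 1–3 give an equivalence. Consider any task on $\mathcal G(\kappa,r+\gamma)$ whose correct answers are determined by $P_*$. Suppose that a private mechanism solves it from $n$ records with failure probability $\beta$. Then it can be solved from $n$ draws from $P_*$ with failure probability $e^\epsilon\beta+\delta+o(1)$. Conversely, suppose that it can be solved from $\lfloor rn\rfloor$ draws from $P_*$ with failure probability $\beta$. Then it can be solved privately from $n$ records with failure probability $\beta+C(b/n)^{1/9}$.

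Theorem 2 attains every rate below $\rho(P)$ when $\mathrm{sp}(P_*)>0$. This threshold is sharp.

**Theorem 4.** *Fix $h$, and let $H$ be the convex hull of $h(\mathcal X)$. Let $K\subset\operatorname{int}H$ be convex with $a_*\in\operatorname{int}K$, and let $P$ give positive probability to every value of $h$. Fix $\epsilon<\infty$ and $\delta<1$. Suppose that $\mathcal M_n$ returns $\bot$ or $m_n$ of its input records, and satisfies Definition 1 for the single prior $P^n$. If on input $P_*^n$ the histogram of $h$ in the output converges in probability to the law of $h$ under $P_*$, then $\limsup m_n/n\le\rho(P)$.*

*Proof.* Fix $a\in\operatorname{int}K$, a value $v$ of $h$, and $\zeta>0$. Up to $o(1)$, both $P_*^n$ and $P_a^n$ are mixtures of the laws $P^{n,s}$ with $s\in nK$. By privacy, on input $P_a^n$ the output contains at least $m_n(P_*(h=v)-\zeta)$ records of value $v$ with probability at least $e^{-\epsilon}(1-\delta)-o(1)$. The input contains at most $n(P_a(h=v)+\zeta)$ such records with probability $1-o(1)$. Letting $\zeta\to0$,
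$$\limsup\frac{m_n}n\le\frac{P_a(h=v)}{P_*(h=v)}=\exp\big(\theta_a\cdot v-\Lambda_{P_*}(\theta_a)\big).$$
The minimum of the right side over $H$ is attained at a value of $h$, and it is continuous in $a\in K$. ∎

Finally, the dependence on precision cannot be removed.

**Proposition 1.** *Let $d=1$, and suppose that $K$ contains the intervals of radius $\zeta$ about $\mu(P)$ and $\mu(Q)$. Suppose that no value of $h$ has probability above $\beta$ under $P$ or $Q$. Then every $(0,\delta)$-attribute private mechanism satisfies*
$$\mathrm{TV}\big(\mathcal M(P^n),\mathcal M(Q^n)\big)\le\delta+2\cdot8^n\beta+4e^{-2\zeta^2n}.$$

*Proof.* Draw $x\sim P^n$ and $y\sim Q^n$ independently. There are at most $8^n$ multisets of size $n$ on their $2n$ indices. Each multiset other than that of $x$ has sum $S(x)$ with probability at most $\beta$, because equality is a nontrivial linear relation among independent variables. The same holds for $y$.

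Suppose that no such equality occurs and that both sums lie in $nK$. Take the prior whose records are uniform on these $2n$ records. Conditioning it on $S=S(x)$ gives a random permutation of $x$, and likewise for $y$. The outputs on these two random permutations are therefore within total variation $\delta$. Now average over $x$ and $y$. ∎

For rounded bounded densities, $\beta=O(1/B)$. So if $n$ is large but at most $\frac14\log_2B$, a private mechanism with small $\delta$ cannot distinguish any two such distributions.

## 6 The Characterization for Nonlinear Secrets

We now let the secret be a nonlinear function of moments. A record is a pair $(z,y)$, where $z$ lies in the grid $G=\{0,1/q,\dots,1\}^{d'}$ and $y$ lies in a Polish space. Let $h_1,\dots,h_d$ be polynomials in $z$ with rational coefficients, such that $1,h_1,\dots,h_d$ are linearly independent. Definition 1 is invariant under affine changes of $h$, so we do not normalize $h$ here.

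Let $K$ be a compact convex set with nonempty interior $U$, contained in the interior of the convex hull of $h(G)$. The secret is $f(\bar h)$, where $\bar h=S/n$ and $f$ is real analytic near $K$. We assume that the gradients of $f$ on $U$ span $\mathbb R^d$. This says that no moment is redundant, in the sense that $f$ is not constant along any fixed direction.

Let $\mathcal P$ be the set of laws that charge every $z\in G$ and have $\mu(P)\in U$. Let $F:\mathcal P\to\mathbb R$ be weakly continuous. Mechanisms $\mathcal M_n$ are *consistent* if $\mathcal M_n(P^n)\to F(P)$ in probability for every $P\in\mathcal P$.

**Theorem 5.** *There is $q_0=q_0(h,f,K)$ such that for $q\ge q_0$ the following are equivalent.*

1. *For some $\epsilon<\infty$ and $\delta<1$, there are consistent mechanisms that, for all large $n$, are $(\epsilon,\delta)$-Pufferfish private for all i.i.d. priors and all pairs*
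$$\big(\{\bar h\in K,\ f(\bar h)\ge\tau\},\ \{\bar h\in K,\ f(\bar h)<\tau\}\big),\qquad\tau\in\mathbb R.$$
2. *$F(P[\theta])=F(P)$ whenever $P$ and $P[\theta]$ both lie in $\mathcal P$.*
3. *There are consistent mechanisms that are $(0,\delta_n)$-attribute private for the whole vector $S$, with $\delta_n\to0$.*

The main point is that 1 implies 2. We first show that privacy forces invariance under small tilts along the gradient of $f$. We then show that these tilts generate all the others.

**Lemma 9.** *Under condition 1, there is $t_0>0$ such that $F(P)=F(Q)$ whenever $P,Q\in\mathcal P$ and $P=Q[t\nabla f(\mu(Q))]$ with $|t|\le t_0$.*

*Proof.* Let $\Pi_n$ be $P^n$ conditioned on $\bar h\in K$. Let $\Pi_n'$ be $\Pi_n$ reweighted by $e^{-ntf(\bar h)}$ and normalized. The weight is monotone in $f(\bar h)$, which takes finitely many values. So $\Pi'_n$ is a mixture of laws obtained by conditioning $\Pi_n$ on a threshold secret. For each such secret, $\Pi_n$ is itself a mixture of its conditional laws given that secret and given the complementary one. Therefore
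$$\Pr[\mathcal M_n(\Pi_n)\in E]\le e^\epsilon\Pr[\mathcal M_n(\Pi'_n)\in E]+\delta.\tag{8}$$

Put $a=\mu(Q)$. The density of $\Pi_n'$ with respect to $Q^n$ is proportional to
$$\omega_n=\mathbb 1[\bar h\in K]\,\exp\Big(-nt\big(f(\bar h)-f(a)-\nabla f(a)\cdot(\bar h-a)\big)\Big).$$
On $K$, the exponent is at most a constant times $|t|\,n|\bar h-a|^2$ in absolute value. By Hoeffding's inequality, $n|\bar h-a|^2$ has exponential tails under $Q^n$, uniformly in $n$ and $Q$. So for a suitable $t_0$, $\mathbb E\omega_n^2$ is bounded. Since $a\in U$, we also have $\liminf\mathbb E\omega_n>0$. By Cauchy–Schwarz, events of vanishing $Q^n$-probability have vanishing $\Pi_n'$-probability.

Thus $\mathcal M_n(\Pi_n')\to F(Q)$ in probability, whereas $\mathcal M_n(\Pi_n)\to F(P)$. If the limits differed, then (8) with $E$ a small neighborhood of $F(P)$ would give $1\le\delta$. ∎

For $R\in\mathcal P$, the implicit function theorem gives a unique analytic solution near $t=0$ of
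$$a(t)=\mu\big(R[-t\nabla f(a(t))]\big),\qquad a(0)=\mu(R).\tag{9}$$
Let $\psi_t(R)=\nabla f(a(t))$. The law $Q=R[-t\psi_t(R)]$ satisfies $\nabla f(\mu(Q))=\psi_t(R)$. Applying Lemma 9 twice to $Q$, condition 1 gives
$$F\big(R[\sigma\psi_t(R)]\big)=F(R)\qquad\text{for all small }t,\sigma.\tag{10}$$
The required smallness is locally uniform along the tilts of $R$.

**Lemma 10.** *There are $a_0\in U$, indices $j_1<\dots<j_d$ and a number $q_0$, depending only on $h,f,K$, with the following property. Let $\mathcal D(R)$ be the determinant of the Taylor coefficients of orders $j_1,\dots,j_d$ of $t\mapsto\psi_t(R)$ at $0$. If $q\ge q_0$, then the laws with $\mathcal D(R)\ne0$ are dense in total variation among the laws in $\mathcal P$ with mean $a_0$.*

*Proof.* Let $D$ be the largest total degree of the $h_i$. The vectors $v$ with $\deg(v\cdot h)<D$ form a proper subspace. Since the gradients span, we can choose $a_0\in U$ such that $g=\nabla f(a_0)\cdot h$ has degree $D$.

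Choose $d$ points of $U$ with linearly independent gradients, and a path in $U$ that starts at $a_0$ and visits them. A close Bernstein approximation of this path is a polynomial curve $\tilde a:[0,1]\to U$ with $\tilde a(0)=a_0$, along which the gradients still span. By analyticity, the Taylor coefficients of $\nabla f(\tilde a(t))$ at $0$ also span. Choose $j_1<\dots<j_d$ indexing a basis among them, and set $q_0=(j_d+1)D$.

Now let $R$ have mean $a_0$, and expand (9) using $\mu(R[\theta])=\mathbb E_R[he^{\theta\cdot h}]/\mathbb E_R[e^{\theta\cdot h}]$. By induction on $j\ge1$, the coefficient of $t^j$ in $a(t)$ is
$$\frac{(-1)^j}{j!}\,\mathbb E_R[h\,g^j]+\big(\text{a polynomial in the moments of }h\text{ of order at most }j\big).\tag{11}$$
Hence $\mathcal D$ is a polynomial on the affine space of weights on $G$ with total mass 1 and mean $a_0$. It suffices to show that this polynomial is not identically zero, and for this we may use signed weights.

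The second term of (11) involves only expectations of polynomials in $z$ of degree at most $jD$. The polynomials $h_1g^j,\dots,h_dg^j$ are linearly independent modulo these, because $(v\cdot h)g^j$ has degree greater than $jD$ for every $v\ne0$.

Start with any linear functional on polynomials of degree at most $D$ that sends $1$ to $1$ and $h$ to $a_0$. For $j=1,\dots,j_d$ in turn, we can extend it from degree $jD$ to degree $(j+1)D$ so that (11) equals the coefficient of $t^j$ in $\tilde a(t)$. Since $q\ge(j_d+1)D$, polynomials of these degrees are determined by their values on $G$. The functional is therefore given by signed weights on $G$. For these weights $\mathcal D\neq0$, by the choice of $j_1,\dots,j_d$. ∎

*Proof of Theorem 5.* **1 implies 2.** Fix $R\in\mathcal P$ with mean $a_0$ and $\mathcal D(R)\ne0$. Consider any $a\in U$ with $\mathcal D(R_a)\ne0$. There are arbitrarily small $t_1,\dots,t_d$ for which the vectors $\psi_{t_i}(R_a)$ form a basis. Starting from $\theta=0$, apply in turn the maps
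$$\theta\mapsto\theta+\sigma_i\,\psi_{t_i}(R_a[\theta]),\qquad i=1,\dots,d.$$
By (10), none of them changes $F(R_a[\theta])$ when the $\sigma_i$ are small. The endpoint, as a function of $(\sigma_1,\dots,\sigma_d)$, has an invertible derivative at $0$. So the endpoints fill a neighborhood of $\theta=0$, and $a'\mapsto F(R_{a'})$ is constant near $a$.

The function $a\mapsto\mathcal D(R_a)$ is analytic on $U$ and nonzero at $a_0$. It thus has finitely many zeros on each closed segment in $U$ that starts at $a_0$. By continuity, $F(R_a)=F(R)$ for all $a\in U$.

For general $P\in\mathcal P$, approximate $P_{a_0}$ by such laws $R$, using Lemma 10. Then $R_a\to P_a$ for each $a\in U$, so $F(P_a)=F(P_{a_0})$.

**2 implies 3.** The differences of the values of $h$ are rational vectors that span $\mathbb R^d$, so they generate a lattice. After an affine change of $h$, we are in the setting of Section 3 with this lattice as $\Gamma$ and with $H$ the convex hull of $h(G)$. Fix $a_*\in U$.

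Every $P\in\mathcal P$ has $\rho(P)>0$, because $K$ is compact and interior to $H$. It also has $\mathrm{sp}(P_*)>0$, because $\Sigma(P_*)$ is nonsingular and the characteristic function has modulus less than 1 on $\mathbb T\setminus\{0\}$.

Run Algorithm 1 with $\kappa=r=\gamma=1/i_n$. Here $i_n\to\infty$ so slowly that $m\to\infty$ and the bounds in Theorems 1 and 2 tend to zero. Return $F$ of the empirical law of the output, or $0$ if this is undefined. Privacy follows from Theorem 1. Each $P\in\mathcal P$ eventually satisfies the hypothesis of Theorem 2, and $P^n(\bar h\in K)\to1$. Hence the empirical law lies in $\mathcal P$ with probability tending to one, and it converges weakly in probability to $P_*$. The estimate converges to $F(P_*)=F(P)$.

**3 implies 1.** The conditional law given a threshold secret is a mixture of the laws $P^{n,s}$ with $s\in nK$. ∎

**Example 2 (Hiding a variance).** Let $z$ be a scalar, $h=(z,z^2)$ and $f(a)=a_2-a_1^2$. The gradients $(-2a_1,1)$ span $\mathbb R^2$. In Lemma 10 we can take $\tilde a$ to be a segment in the first coordinate and $(j_1,j_2)=(0,1)$, so $q_0=4$.

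The mean of $z$ changes under tilting. So on a grid of at least five points, no mechanism can estimate the mean consistently while hiding the sample variance from all i.i.d. priors, for any fixed $\epsilon<\infty$ and $\delta<1$. Under a Gaussian model, by contrast, the sample mean is independent of the sample variance and could be published exactly. The conditional law of $y$ given $z$ is unchanged by tilting, so every weakly continuous functional of it can still be estimated privately.

## A Additional Preliminaries

*Proof of Lemma 1.* (a) The map $Q\mapsto|\mathbb E_Qe^{i\xi\cdot h}|^2$ is convex, so the spread is concave. It is also nonnegative, and $Q[\theta]\ge e^{-|\theta|}Q$, which gives the bound for tilts. Letting $\xi\to0$ along a ray gives the covariance bound.

For $|v|\le1$, put
$$\chi_\xi(v)=\frac{1-\cos(\xi\cdot v)}{\min(1,|\xi|^2)}\in[0,2].$$
Then $\mathrm{sp}(Q)=\inf_\xi\mathbb E\,\chi_\xi(h(X)-h(X'))$, where $X,X'$ are independent draws from $Q$. This gives the total variation bound.

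(b) The 1-Lipschitz functions on $H$ that vanish at a fixed point have a $\zeta/4$-net of size $C$ in the supremum norm. By Kantorovich duality, this gives the covering claim. Together with Hoeffding's inequality, it gives the bound on $W(L,Q)$.

The functions $\chi_\xi$ have a $\zeta/4$-net of size $CB$. Indeed, for $|\xi|\le1$ they are bounded and 1-Lipschitz in $v$, while for $|\xi|\ge1$ they are 1-Lipschitz in $\xi\in\mathbb T$. For each function in the net, its average over all ordered pairs of sample points has bias at most $2/t$. This average changes by at most $4/t$ when one record changes. McDiarmid's inequality and a union bound complete the proof. ∎

*Proof of Lemma 2.* Translate $h$ so that $0\in H$. For $\theta$ in a bounded ball, $\Lambda_Q(\theta)$ and its first two derivatives are then $C$-Lipschitz in $\theta$, and $C$-Lipschitz in $Q$ with respect to $W$.

(a) By Lemma 1(a), $\nabla^2\Lambda_Q\succeq\kappa'e^{-\bar\theta-1}I$ on the unit ball about $\theta$. For small $\zeta$, the function $\vartheta\mapsto\Lambda_{Q'}(\vartheta)-a\cdot\vartheta$ is therefore $c$-strongly convex on this ball. Its gradient at the center has norm at most $C\zeta$. So it has a critical point $\theta'$ within $C\zeta$ of $\theta$.

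(b) For a unit vector $u$, let $Y=u\cdot(a_*-h)$ under $P_*$, and let $M$ be its largest value. Since $\mathbb EY=0$ and $\mathbb E[(M-Y)(1+Y)]\ge0$, we have $M\ge\mathbb EY^2\ge\kappa'$. Taking $u$ in the direction of $\theta_a$, and using $\Lambda_{P_*}(\theta_a)\ge\theta_a\cdot a_*$, we get $r\le\rho(P)\le e^{-\kappa'|\theta_a|}$. This bounds $\theta_a$.

Thus every $P_a$ with $a\in K$ is a bounded tilt of $Q$. By (a), each $Q'_a$ exists, with a parameter that differs by at most $CW(Q,Q')$. The exponents in Definition 2 therefore change by at most $CW(Q,Q')$, uniformly in $a$ and $v$. ∎

*Proof of Lemma 3.* Write $\mu=\mu(Q)$, $\Sigma=\Sigma(Q)$ and $\hat Q(\xi)=\mathbb E_Qe^{i\xi\cdot h}$, and note that $\kappa'I\preceq\Sigma\preceq I$. Let $\varphi$ be the density of $\mathcal N(0,\Sigma)$. For $y\in\Gamma$, Fourier inversion gives
$$B\,p_t(y)=(2\pi)^{-d}\int_{\mathbb T}\hat Q(\xi)^te^{-i\xi\cdot y}\,d\xi.$$
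For $|\xi|\le c$, a Taylor expansion of $\log\hat Q$ gives
$$\big|\hat Q(\xi)^te^{-it\xi\cdot\mu}-e^{-t\xi^\top\Sigma\xi/2}\big|\le Ct|\xi|^3e^{-ct|\xi|^2},$$
whose integral is at most $Ct^{-(d+1)/2}$. On the rest of $\mathbb T$, the spread gives $|\hat Q|^t\le e^{-ct}$. The Gaussian integral over $|\xi|>c$ is also at most $Ce^{-ct}$. Hence, for $t\ge Cb$,
$$\sup_{y\in\Gamma}\Big|Bt^{d/2}p_t(y)-\varphi\Big(\frac{y-t\mu}{\sqrt t}\Big)\Big|\le\frac C{\sqrt t}+CBt^{d/2}e^{-ct}\le\frac C{\sqrt t}.\tag{12}$$

(a) The lower bound follows from (12) and $\varphi(0)\ge c$. At a block of $j$ records with sum $y$, the density in question is $p_{t-j}(s-y)/p_t(s)$. Since $\varphi$ is largest at $0$, (12) bounds this ratio by $(t/(t-j))^{d/2}(1+Ct^{-1/2})$.

(b) Let $x=(1+|v|)/\sqrt t$. We may assume $x\le1$. By (12) and the Lipschitz continuity of $\varphi$,
$$|p_t(y)-p_t(y+v)|\le Cx\,B^{-1}t^{-d/2}.$$
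Put $M=x^{-1/(2d)}$. The ball of radius $M\sqrt t$ about $t\mu$ contains at most $CBM^dt^{d/2}$ lattice points. By Hoeffding's inequality, its complement has $p_t$-mass at most $Ce^{-cM^2}$. Therefore
$$\sum_y\big(p_t(y)-p_t(y+v)\big)_+\le CM^dx+Ce^{-cM^2}\le Cx^{1/2}.\qquad∎$$
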